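\documentclass[11pt]{amsart}

\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, mathtools, bm, booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bn}{\bm{n}}
\newcommand{\dom}{\Omega}
\newcommand{\bdry}{\partial\Omega}
\newcommand{\mtil}{\tilde{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
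\newcommand{\one}{\mathbf{1}}
\newcommand{\dett}{\mathrm{det}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\enorm}[1]{\vert\!\vert\!\vert #1 \vert\!\vert\!\vert}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\supp}{supp}

\title[Optimal Collocation for Convection-Diffusion]{Optimal Collocation for
Convection-Diffusion Equations on Curved Planar Domains: a P\'eclet Threshold
for Independent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately a stationary convection-diffusion problem can be
solved from point values of its data, with constants independent of the
diffusion coefficient $\eps\in(0,1]$. The domain is bounded by a $C^2$ Jordan
curve, the operator is coercive, the convection field has no zeros and is
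smooth on some open set, and the source lies in the unit ball of $H^s$ for an
integer $s\ge2$. We measure the expected error in the energy norm and count
only evaluations of the data. With $\mtil$ interior points and
$h=\mtil^{-1/2}$, the best randomised method has error of order
$h^{s+1}(\eps^{-1}\log(1+\eps/h))^{1/2}$, apart from an explicit boundary
term. We also find the exact order for independent uniform points, a standard
choice for physics-informed neural networks. When the boundary term is
negligible, the two orders agree as $\mtil\to\infty$ if and only if the mesh
P\'eclet number $h/\eps$ stays bounded. As $\eps\to0$ they become
$\mtil^{-s/2-1/4}$ and $(\mtil^{s+1}\log\mtil)^{-s/(2s+1)}$. The polynomial gap
persists for independent points with arbitrary laws fixed in advance,
including layer-adapted and stratified designs. It is caused by thin streaks
along the flow, and sampling in random clusters closes it. Both orders are
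attained by minimising explicit consistent losses.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

A physics-informed neural network (PINN)~\cite{raissi} for the problem
\begin{equation}\label{eq:cdr}
  \Lop u:=-\eps\Delta u+\bb\cdot\nabla u+cu=f\quad\text{in }\dom,
  \qquad u=g\quad\text{on }\bdry,
\end{equation}
learns about $f$ and $g$ through their values at $\mtil$ interior and $m$
boundary points. If $\dom\subset\R^2$ is described by a level-set function, the
simplest way to obtain the interior points is rejection sampling, which makes
them independent and uniform. For small $\eps$ the solution has
layers~\cite{rst}, and a natural response is to change the sampling density so
that more points fall into them.

Whatever the loss, architecture and optimiser, the sampled values limit the
accuracy that can be reached. This paper computes that limit as a function of
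$\eps$, $\mtil$ and $m$. It then asks when rejection sampling reaches the
limit, and whether a better density helps when it does not.

The answer depends on the mesh P\'eclet number $\Pe=h/\eps$, where
$h=\mtil^{-1/2}$. While $\Pe$ is bounded, rejection sampling is as good, up to
a constant, as any adaptive randomised strategy. When $\Pe$ and $\mtil$ both
grow, it is not, and no choice of densities for independent points repairs it.
The obstruction lies in the interior of the domain. Convection accumulates the
source along streamlines, so a streak in $f$ much thinner than $h$ has a
visible effect on $u$. Many points land on such a streak, but at an isolated
point it is masked by the larger uncertainty about $f$ at the scale $h$. To
remove that uncertainty one needs several points close together, and
independent sampling rarely supplies them.

\subsection{Prior work and the open question}\leavevmode

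\step{Consistent losses:}
Bonito, DeVore, Petrova and Siegel~\cite{bdps} studied the deterministic
optimal recovery of the Poisson solution on a cube from point values of Besov
data, and designed losses adapted to these rates. Singh carried the losses to
curved domains~\cite{singh1} and then to~\eqref{eq:cdr} in~\cite{singh2}, which
is our starting point. The $H^1$ bound of~\cite{singh2} has a constant of order
$\eps^{-1}$. Its interior remainder is limited by a cut-cell floor
$\mtil^{-1/(2\gamma)}$, where $\gamma\in(1,2]$ is the exponent of the loss, and
is proved for grid points. For the rejection samples used in the experiments,
that paper gives a separate $\mtil^{-1/2}$ estimate for a single fixed
residual. It works at mesh P\'eclet numbers of order one, and names
$\eps$-uniform bounds and the choice of points for sharper layers as further
problems. Sampling strategies for PINNs are compared experimentally
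in~\cite{wu}.

\step{Randomised complexity:}
That random points can beat every deterministic choice goes back to
Bakhvalov~\cite{bakhvalov}, whose lower-bound technique we use. Heinrich
studied the randomised complexity of elliptic equations with a fixed
operator~\cite{heinrich06} and of approximation in negative Sobolev
norms~\cite{heinrich09}. The limit $\eps=0$ is related to parametric
integration, for which Heinrich and Sindambiwe~\cite{hs} gave an optimal
multilevel Monte Carlo method. Our clustered design is an instance of their
multilevel idea. These works do not follow the dependence on a small diffusion
coefficient.

\step{The power of independent samples:}
Krieg, Novak and Sonnleitner~\cite{kns} proved that independent uniform points
attain the optimal randomised order for integration and $L^q$ approximation on
Sobolev balls, except for a logarithm in one endpoint case. We use their $L^2$
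result for a pilot approximation. The idea of cancelling an unknown smooth
function by taking differences at close pairs of random points comes from
statistics; see Robins, Li, Tchetgen and van der Vaart~\cite{robins} and Shen,
Gao, Witten and Han~\cite{shen}.

\step{The open question.}
In view of~\cite{kns} one might expect independent uniform points to be optimal
for~\eqref{eq:cdr} as well. We know of no earlier determination of the
randomised complexity of~\eqref{eq:cdr} uniformly in $\eps$, and of no lower
bound for it that separates independent sampling from general randomisation.

\subsection{Contributions}

The results below hold under assumptions (A1)--(A3) of Section~\ref{sec:pde}
(coercivity, no zeros of $\bb$, and smoothness of $\bb$ on some open set), for
$f$ in the unit ball of $H^s(\dom)$ with $s\ge2$ an integer. They concern the
worst-case expected error in the energy norm, and all constants are independent
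of $\eps\in(0,1]$. We omit here the boundary term, which is the same in every
case; Theorem~\ref{thm:main} is the full statement.

\begin{enumerate}
\item \textbf{The randomised complexity, uniformly in $\eps$.}
The smallest error of any adaptive randomised method is of order
\[
  R_\ran=h^{s+1}\bigl(\eps^{-1}\log(1+\eps/h)\bigr)^{1/2},
\]
compared with $h^s$ for deterministic methods. A non-adaptive design made of
small random clusters attains it.

\item \textbf{The exact order for rejection sampling.}
The smallest error obtainable from independent uniform points is of order
$R_\rej=R_\ran\,(K/\log 2K)^{1/2}$. Here $K=1$ if $\Pe\le1$, and otherwise
\begin{equation}\label{eq:K}
  K=\min\Bigl\{\bigl(\Pe\log(2+\Pe)\bigr)^{\frac1{2s+3}},\
  \bigl(h^{-1}\log(2+h^{-1})\bigr)^{\frac1{2s+1}}\Bigr\}.
\end{equation}

\item \textbf{A barrier for all independent designs.}
If the points are independent, with arbitrary and possibly different laws fixed
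before the data are seen, the error is at least
$c_\theta R_\ran K^{(1-\theta)/2}$ for every $\theta\in(0,1)$. Thus, as
$\mtil\to\infty$, independent sampling is of optimal order exactly when $\Pe$
is bounded.

\item \textbf{Consistent losses attaining the rates.}
For the clustered design and for rejection sampling we give a loss whose square
root bounds the error of every trial function, up to a remainder of the optimal
order. The remainder does not depend on the trial function and has no cut-cell
floor.
\end{enumerate}

We count evaluations of $f$ and $g$. No claim is made about network size or the
cost of training.

\subsection{Outline}

Section~\ref{sec:formulation} sets up the problem and the classes of methods.
Section~\ref{sec:method} constructs the losses. Section~\ref{sec:analysis}
proves the upper and lower bounds. Section~\ref{sec:regimes} writes out the
rates in each regime, and Section~\ref{sec:conclusion} lists open problems.

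\section{Problem Formulation}\label{sec:formulation}

We first state the hypotheses on the equation, then say what a method may do,
and finally define the rates.

\subsection{The convection-diffusion problem}\label{sec:pde}

Let $\dom=\{\varphi<0\}\subset\R^2$ be a bounded level-set domain whose boundary
is a $C^2$ Jordan curve, with length $L$ and outer normal $\bn$. Let
$0<\eps\le1$. We assume:
\begin{itemize}
\item[(A1)] $\bb\in C^1(\bar\dom;\R^2)$, $c\in L^\infty(\dom)$ and
  $c-\frac12\nabla\cdot\bb\ge\kappa_0>0$;
\item[(A2)] $|\bb|\ge\beta>0$ on $\bar\dom$;
\item[(A3)] $\bb$ is $C^\infty$ on some nonempty open subset of $\dom$.
\end{itemize}
Assumption (A3) is needed only in Section~\ref{sec:streaks}. The flow may be
tangent to $\bdry$ at points or along arcs.

We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of
$L^2(\dom)$, and $B(y,r)$ for an open disc. The bilinear form and the energy
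norm are
\[
  a(v,w)=\eps(\nabla v,\nabla w)+(\bb\cdot\nabla v+cv,w),\qquad
  \enorm{v}^2=\eps\norm{\nabla v}^2+\norm{v}^2 .
\]
Note that $\norm{v}_{H^1}\le\eps^{-1/2}\enorm{v}$. We denote by
$Sf\in H^1_0(\dom)$ the weak solution of~\eqref{eq:cdr} with $g=0$. Sobolev
spaces on $\bdry$ are defined by Fourier series in arc length, and
\[
  \norm{g}_{\eps}^2=\norm{g}_{L^2(\bdry)}^2+\eps\norm{g}_{H^{1/2}(\bdry)}^2 .
\]

Fix an integer $s\ge2$ and a real number $t>1/2$. The model classes $\cF$ and
$\cG$ are the closed unit balls of $H^s(\dom)$ and $H^t(\bdry)$. Constants,
including those implied by $\lesssim$ and $\asymp$, may depend on
$\dom,\bb,c,s,t$, and on $\theta$ where that parameter occurs. They never
depend on $\eps$, $\mtil$, $m$, the data, or the laws of the points.

\subsection{Collocation data}

A \emph{method} with budgets $\mtil,m\ge1$ evaluates $f$ at no more than $\mtil$
points of $\bar\dom$ and $g$ at no more than $m$ points of $\bdry$, and returns
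a function $v\in H^1(\dom)$. Each point, and the output, may depend measurably
on a random seed and on the values already seen. The method knows
$\dom,\eps,\bb,c,s,t$. Every PINN that respects the budgets is a method in this
sense. The error of a method is
\[
  \sup_{f\in\cF,\ g\in\cG}\E\,\enorm{u-v}.
\]

\begin{definition}[Minimal errors]
Let $E_\ran$ be the infimum of the error over all methods, and $E_\dett$ the
infimum over methods that use no seed. Let $E_\ind$ be the infimum over methods
whose interior points $X=(x_1,\dots,x_{\mtil})$ are drawn independently, before
any data are seen, from arbitrary Borel probability measures
$\mu_1,\dots,\mu_{\mtil}$ on $\bar\dom$. Let $E_\rej$ be the infimum over those
among them for which every $\mu_i$ is uniform on $\dom$.
\end{definition}

Clearly $E_\ran\le E_\ind\le E_\rej$. The laws $\mu_i$ may depend on $\eps$, on
the coefficients and on the budgets. Hence $E_\ind$ covers importance sampling,
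layer-adapted densities, stratified sampling, fixed graded grids, and unions of
such designs.

\subsection{The rates}

Put $h=\mtil^{-1/2}$ and $\Pe=h/\eps$. Let $K=1$ if $\Pe\le1$, and define $K>1$
by~\eqref{eq:K} otherwise. For $\ell>0$ let
\[
  \Theta(\ell)=\ell\,\bigl(\eps^{-1}\log(1+\eps/\ell)\bigr)^{1/2}.
\]
The function $\Theta$ increases, $\Theta(\ell)/\ell$ decreases, and
$\ell^2/(\ell+\eps)\le\Theta(\ell)^2\le\ell$. The rates are
\begin{equation}\label{eq:rates}
\begin{gathered}
  R_\dett=h^s,\qquad R_\ran=h^s\Theta(h),\qquad
  R_\rej=R_\ran\Bigl(\frac{K}{\log 2K}\Bigr)^{1/2},\\
  R_\partial=m^{-t}(1+\eps m)^{1/2}.
\end{gathered}
\end{equation}
The length $h/K$ will be the width of the critical streaks. It balances a bias
against a variance:
\begin{equation}\label{eq:balance}
  \ell^{2s}\min\Bigl\{1,\frac{\ell^2}{\eps}\Bigr\}
  \asymp\frac{h^{2s+2}}{\ell\log 2K}\asymp R_\rej^2
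  \qquad\text{if }\Pe>1\text{ and }\ell=h/K .
\end{equation}
Indeed, the quotient of the first two expressions is the smaller of
$\Pe\,K^{-2s-3}\log2K$ and $h^{-1}K^{-2s-1}\log2K$. Both are decreasing
functions of $K\ge1$, and each is of order one at the corresponding entry of
the minimum in~\eqref{eq:K}. The second equivalence follows from
$\Theta(h)^2\asymp h$ for $\Pe>1$.

\section{A Hierarchy of Consistent Losses}\label{sec:method}

Each loss compares $\Lop v$ with a function reconstructed from the samples of
$f$. The reconstructions are built from two standard local operators.

\subsection{Local approximation on a cut domain}

For $0<\ell\le1$ choose a maximal $\ell$-separated subset of $\dom$, and let
$\cQ_\ell$ be the partition of $\dom$ into its Voronoi cells. A cell $Q$ with
centre $y_Q$ contains $\dom\cap B(y_Q,\ell/2)$ and lies in the closure of
$B(y_Q,\ell)$. By the interior cone condition it contains a disc of radius
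$\asymp\ell$. The discs $B(y_Q,\ell)$ have bounded overlap, and
$\#\cQ_\ell\lesssim\ell^{-2}$.

Let $P_\ell$ be the $L^2(\dom)$-orthogonal projection onto piecewise
polynomials of degree less than $s$ on $\cQ_\ell$. Let $I_\ell$ interpolate into
the same space, using on each cell a scaled copy of a fixed unisolvent set
placed in the inscribed disc. Extend $w$ to $\R^2$ and apply the
Bramble--Hilbert lemma on each $B(y_Q,\ell)$. This gives
\begin{equation}\label{eq:approx}
  \norm{w-P_\ell w}\le\norm{w-I_\ell w}\lesssim\ell^s\norm{w}_{H^s},
  \qquad \norm{w-P_\ell w}\lesssim\ell\norm{w}_{H^1}.
\end{equation}
By equivalence of norms on polynomials, and since $P_\ell1=1$, the kernel
$p_\ell$ of $P_\ell$ satisfies
\begin{equation}\label{eq:kernel}
  |p_\ell(z,x)|\lesssim\ell^{-2}\one_{\{|z-x|\le2\ell\}},\qquad
  \int_\dom p_\ell(z,x)\,dx=1 .
\end{equation}
We write $\ell_j=2^{-j}h$.

\subsection{Three reconstructions}\leavevmode

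\step{Deterministic points.} Set $\hat f_\dett=I_hf$.

\step{Random clusters.} For $j\ge1$ and $Q\in\cQ_{\ell_j}$ put
$d_{j,Q}=\one_Q\,(I_{\ell_j}f-I_{\ell_{j-1}}f)$. This function is determined by
a bounded number of values of $f$, all taken within distance $O(\ell_j)$ of
$Q$. Draw $n_j=\lceil2^{-j}\mtil\rceil$ cells $Q_{j,i}$ uniformly from
$\cQ_{\ell_j}$, all draws being independent. With
$J_0=\lceil\log_2(1/h)\rceil$, set
\begin{equation}\label{eq:fran}
  \hat f_\ran=I_hf+\sum_{j=1}^{J_0}\frac{\#\cQ_{\ell_j}}{n_j}
  \sum_{i=1}^{n_j}d_{j,Q_{j,i}} .
\end{equation}

\step{Rejection sampling.} Split the sample into three groups of
$n=\lfloor\mtil/3\rfloor$ points. We use the following case
of~\cite[Theorems~1 and~3]{kns}: on a bounded planar domain with an interior
cone condition, and for an integer $s\ge2$, there is a measurable algorithm
$A_n$, using the values at $n$ independent uniform points, such that
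$\sup_{f\in\cF}\E\norm{f-A_nf}\lesssim n^{-s/2}$. Apply it to the first group.
Let $f_0$ be the $L^2$-nearest point to $A_nf$ in the closed convex set $\cF$,
and put $e=f-f_0$. Then
\begin{equation}\label{eq:pilot}
  \norm{e}_{H^s}\le2,\qquad \E\norm{e}\lesssim h^s,\qquad
  \E\norm{e}_{H^1}\lesssim h^{s-1}.
\end{equation}
The last bound follows from
$\norm{e}_{H^1}\lesssim\norm{e}^{1-1/s}\norm{e}_{H^s}^{1/s}$ and Jensen's
inequality.

Call the other two groups $x_1,\dots,x_n$ and $y_1,\dots,y_n$. The values of
$e$ are known there. For $j\ge1$ let $k_j=p_{\ell_j}-p_{\ell_{j-1}}$ and
\[
  W_j(z,y)=\frac1{Z_j(z)}\,\frac{\one_{\{|z-y|\le h\}}}{(\ell_j+|z-y|)^2},
\]
where $Z_j(z)$ is chosen so that $\int_\dom W_j(z,y)\,dy=1$. Integrating over
an interior cone with apex $z$ shows that $Z_j(z)\gtrsim j$. Define
\begin{align}
  \hat e_0(z)&=\frac{|\dom|}{n}\sum_{i=1}^np_h(z,x_i)\,e(x_i),\notag\\
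  \hat e_j(z)&=\frac{|\dom|^2}{n^2}\sum_{i,i'=1}^n
  k_j(z,x_i)\,W_j(z,y_{i'})\,\bigl(e(x_i)-e(y_{i'})\bigr),\qquad j\ge1,
  \label{eq:pairs}
\end{align}
and set $\hat f_\rej=f_0+\sum_{j=0}^J\hat e_j$ with $J=\lfloor\log_2K\rfloor$.
The double sums are absent when $\Pe\le1$. Like the discrete trace norm
of~\cite{bdps,singh1}, they weight differences by an inverse squared distance,
but now at interior points. This weighting produces the factor $\log2K$
in~\eqref{eq:rates}.

\step{Budgets.} The first two constructions use at most $C_0\mtil$ values, for
some constant $C_0\ge3$. To respect the budget we run them with
$\lfloor\mtil/C_0\rfloor$ in place of $\mtil$. This changes $R_\dett$ and
$R_\ran$ by bounded factors, so we ignore it in the notation. If $\mtil<C_0$,
all three interior rates are of order one and we take $\hat f_\star=0$.

\subsection{The loss functionals}

Let $\hat g$ be the trigonometric interpolant of $g$ at $m$ points equally
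spaced in arc length. The classical estimate
$\norm{g-\hat g}_{H^\sigma}\lesssim m^{\sigma-t}\norm{g}_{H^t}$, for
$\sigma=0$ and $\sigma=\frac12$, gives
\begin{equation}\label{eq:ghat}
  \norm{g-\hat g}_\eps\lesssim R_\partial\qquad(g\in\cG).
\end{equation}

\begin{definition}[Losses]\label{def:loss}
For $\star\in\{\dett,\ran,\rej\}$ and $v\in H^2(\dom)$, let
\[
  \hat L_\star(v)=\norm{\Lop v-\hat f_\star}^2+\norm{v-\hat g}_\eps^2 .
\]
\end{definition}

Evaluating $\hat L_\star$ requires integrating known functions, but no further
values of $f$ or $g$. The loss vanishes at the solution $\hat u_\star$
of~\eqref{eq:cdr} with data $(\hat f_\star,\hat g)$, which lies in $H^2(\dom)$
by elliptic regularity. Networks with $\tanh$ activation and unrestricted width
are dense in $H^2(\dom)$~\cite{hornik}, so the infimum of $\hat L_\star$ over
them is zero.

\section{Error Analysis}\label{sec:analysis}

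This section leads to Theorem~\ref{thm:main}. Section~\ref{sec:stab} proves
stability estimates that are uniform in $\eps$, and Section~\ref{sec:upper}
applies them to the reconstructions. Section~\ref{sec:lower} gives lower bounds
for arbitrary methods. Section~\ref{sec:streaks} contains the main argument,
the lower bound for independent points. Section~\ref{sec:main} collects the
results.

\subsection{Continuous stability}\label{sec:stab}

For $v\in H^1(\dom)$, integration by parts gives
\begin{equation}\label{eq:energy}
  a(v,v)=\eps\norm{\nabla v}^2+\int_\dom\bigl(c-\tfrac12\nabla\cdot\bb\bigr)v^2
  +\frac12\int_{\bdry}\bb\cdot\bn\,v^2 .
\end{equation}
Hence $a(v,v)\asymp\enorm{v}^2$ on $H^1_0(\dom)$, and
$\enorm{Sf}\lesssim\norm{f}$. For $v,\phi\in H^1(\dom)$ we also have
\begin{equation}\label{eq:cont}
  |a(v,\phi)|\lesssim\enorm{v}\,
  \bigl(\eps^{1/2}\norm{\nabla\phi}+\eps^{-1/2}\norm{\phi}\bigr).
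\end{equation}
If $v\in H_0^1(\dom)$, the same bound holds for $|a(\phi,v)|$, after
integrating the convective term by parts.

\begin{lemma}[Boundary data]\label{lem:bdry}
Let $u$ solve~\eqref{eq:cdr} with $f=0$. Then $\enorm{u}\lesssim\norm{g}_\eps$.
There is an open arc $\Sigma\subset\bdry$, independent of $\eps$, such that
$\enorm{u}\gtrsim\norm{g}_\eps$ whenever $\supp g\subset\Sigma$.
\end{lemma}

\begin{proof}
Near $\bdry$, the arc length $\sigma$ and the distance $r$ to the boundary are
$C^1$ coordinates. Lift $g=\sum_kg_k\exp(2\pi ik\sigma/L)$ to
\[
  G=\chi(r)\sum_kg_k\exp\bigl(2\pi ik\sigma/L-(|k|+\eps^{-1})r\bigr),
\]
where $\chi$ is a fixed cutoff with $\chi(0)=1$. Parseval's identity gives
$\eps\norm{\nabla G}^2+\eps^{-1}\norm{G}^2\lesssim\norm{g}_\eps^2$. The function
$w=u-G$ lies in $H^1_0(\dom)$, and
$\enorm{w}^2\lesssim a(w,w)=-a(G,w)\lesssim\norm{g}_\eps\enorm{w}$. This proves
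the upper bound.

If $\bb\cdot\bn$ vanished identically, $\bb$ would have winding number one along
$\bdry$ and so would vanish somewhere in $\dom$, contrary to (A2). Hence there
is an arc $\Sigma$ on which $\bb\cdot\bn$ has one sign and is bounded away from
zero. Let $\supp g\subset\Sigma$. From $a(u,u)=a(u,G)$, \eqref{eq:energy}
and~\eqref{eq:cont} we get
$\norm{g}_{L^2(\bdry)}^2\lesssim\enorm{u}^2+\enorm{u}\,\norm{g}_\eps$. The trace
theorem gives $\eps\norm{g}_{H^{1/2}}^2\lesssim\enorm{u}^2$. Add the two bounds
and apply Young's inequality.
\end{proof}

The next estimate explains the function $\Theta$. Its proof uses a weight that
decreases along the flow, as in the local analysis of streamline
diffusion~\cite{jnp}.

\begin{proposition}[Localised sources]\label{prop:local}
Let $y\in\dom$ and $\ell>0$. If $q\in L^2(\dom)$ vanishes outside $B(y,\ell)$,
then $\enorm{Sq}\lesssim\Theta(\ell)\norm{q}$.
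\end{proposition}

\begin{proof}
Let $w=Sq$, extended by zero, and $I=\int|q||w|$. Then $\enorm{w}^2\lesssim I$.

\step{Step 1: Discs of radius $r\ge\eps$.} We claim that
\begin{equation}\label{eq:slab}
  \norm{w}_{L^2(B(y,r))}^2\lesssim rI\qquad(r\ge\eps).
\end{equation}
Put $\bm d=\bb(y)/|\bb(y)|$. There is $r_0>0$, independent of $y$, such that
$\bb\cdot\bm d\ge\beta/2$ on $\dom\cap B(y,2r_0)$. For $r>r_0$ the claim follows
from $\norm{w}^2\lesssim I$, so let $r\le r_0$. Take a cutoff $0\le\chi\le1$
supported in $B(y,2r_0)$, equal to one on $B(y,r_0)$, with
$|\nabla\chi|\lesssim1$. Set $\zeta=\bm d\cdot(x-y)/r$ and
$\omega=\chi\,(\pi/2-\arctan\zeta)$. Then $0\le\omega\le\pi$ and
\[
  \nabla\omega=-\frac{\chi\,\bm d}{r(1+\zeta^2)}+O(1).
\]
Testing the equation with $\omega w$ yields
\[
  (q,\omega w)=\int\omega\Bigl(\eps|\nabla w|^2
  +\bigl(c-\tfrac12\nabla\cdot\bb\bigr)w^2\Bigr)
  +\eps\int w\,\nabla w\cdot\nabla\omega-\frac12\int w^2\,\bb\cdot\nabla\omega .
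\]
The first integral on the right is nonnegative. With
$D=r^{-1}\int\chi(1+\zeta^2)^{-1}w^2$ we obtain
\[
  \tfrac\beta4D\le\pi I+C\enorm{w}^2+\eps r^{-1/2}\norm{\nabla w}\,D^{1/2}.
\]
Since $r\ge\eps$, the last term is at most $\enorm{w}D^{1/2}$. Thus
$D\lesssim I$, which implies~\eqref{eq:slab}.

\step{Step 2: Smaller discs.} Let $\ell<\eps$. On the unit disc,
$\norm{v}_{L^p}\le C\sqrt p\,\norm{v}_{H^1}$ for all $p\ge2$. Rescale this to
$B(y,\eps)$ and apply H\"older's inequality on $B(y,\ell)$ with
$p=2+\log(\eps/\ell)$. Together with~\eqref{eq:slab} for $r=\eps$, this gives
\[
  \norm{w}_{L^2(B(y,\ell))}^2\lesssim\ell^2p\,
  \bigl(\norm{\nabla w}^2+\eps^{-2}\norm{w}_{L^2(B(y,\eps))}^2\bigr)
  \lesssim\ell^2p\,\eps^{-1}I\asymp\Theta(\ell)^2I .
\]

\step{Assembly.} For $\ell\ge\eps$ we have $\Theta(\ell)^2\asymp\ell$, so
by~\eqref{eq:slab} the bound $\norm{w}_{L^2(B(y,\ell))}^2\lesssim\Theta(\ell)^2I$
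holds for every $\ell$. Hence $I\lesssim\norm{q}\,\Theta(\ell)I^{1/2}$, and
$\enorm{w}\lesssim I^{1/2}\lesssim\Theta(\ell)\norm{q}$.
\end{proof}

\subsection{Error of the reconstructions}\label{sec:upper}

The energy norm is a Hilbert norm, so independent centred errors add in mean
square. Proposition~\ref{prop:local} bounds each of them.

\begin{proposition}[Upper bounds]\label{prop:upper}
For $f\in\cF$ and $\star\in\{\dett,\ran,\rej\}$ we have
$\E\,\enorm{S(f-\hat f_\star)}\lesssim R_\star$.
\end{proposition}

\begin{proof}
The deterministic case follows from~\eqref{eq:approx}.

\step{Step 1: Random clusters.} The mean of~\eqref{eq:fran} is
$I_{\ell_{J_0}}f$. Since $\ell_{J_0}\le h^2$, the bias contributes at most
$Ch^{2s}\le Ch^{s+1}\lesssim R_\ran$. We have
$\#\cQ_{\ell_j}/n_j\lesssim8^j$, and
$\sum_Q\norm{d_{j,Q}}^2\lesssim\ell_j^{2s}$ by~\eqref{eq:approx}. As $s\ge2$,
\[
  \E\,\enorm{S(\hat f_\ran-\E\hat f_\ran)}^2
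  \le\sum_{j=1}^{J_0}\frac{\#\cQ_{\ell_j}}{n_j}\sum_Q\enorm{Sd_{j,Q}}^2
  \lesssim\Theta(h)^2h^{2s}\sum_{j\ge1}8^j4^{-sj}\lesssim R_\ran^2 .
\]

\step{Step 2: Rejection sampling, coarse level.} Let $\E'$ denote expectation
conditional on the first group, so that $e$ is fixed. Then $\E'\hat e_0=P_he$.
By~\eqref{eq:kernel} and Proposition~\ref{prop:local},
$\enorm{Sp_h(\cdot,x)}\lesssim\Theta(h)/h$. Since $n\asymp h^{-2}$,
\begin{equation}\label{eq:coarse}
  \E'\enorm{S(\hat e_0-P_he)}^2\lesssim\Theta(h)^2\norm{e}^2 .
\end{equation}

\step{Step 3: Rejection sampling, fine levels.} Because
$\int k_j(z,x)\,dx=0$ and $\int W_j(z,y)\,dy=1$, we have
$\E'\hat e_j=(P_{\ell_j}-P_{\ell_{j-1}})e$. Write
$S\hat e_j=n^{-2}\sum_{i,i'}V(x_i,y_{i'})$, where
\[
  V(x,y)=|\dom|^2\bigl(e(x)-e(y)\bigr)\,S\bigl[k_j(\cdot,x)W_j(\cdot,y)\bigr].
\]
The function in square brackets vanishes at distance more than $4\ell_j$ from
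$x$. It is bounded by $C\ell_j^{-2}\omega_j(x-y)$, where
\[
  \omega_j(z)=j^{-1}(\ell_j+|z|)^{-2}\one_{\{|z|\le3h\}} .
\]
Proposition~\ref{prop:local} and $\Theta(\ell)^2\le\ell$ therefore give
\[
  \enorm{V(x,y)}\lesssim\ell_j^{-1/2}\,|e(x)-e(y)|\,\omega_j(x-y).
\]
Let $x,y$ be independent and uniform. The orthogonal (Hoeffding) decomposition
of a two-sample average gives
\[
  \E'\enorm{S(\hat e_j-\E'\hat e_j)}^2\le
  \frac1n\E'\enorm{\E'[V\mid x]}^2+\frac1n\E'\enorm{\E'[V\mid y]}^2
  +\frac1{n^2}\E'\enorm{V}^2 .
\]
An $H^1$ extension of $e$ satisfies
$\norm{e-e(\cdot+z)}_{L^2(\R^2)}\lesssim|z|\,\norm{e}_{H^1(\dom)}$. Moreover,
\[
  \int|z|\,\omega_j(z)\,dz\lesssim h/j,\qquad
  \int|z|^2\omega_j(z)^2\,dz\lesssim1/j .
\]
Use Minkowski's inequality and the first integral for the two conditional
expectations, and the second integral for the last term. The result is
\begin{equation}\label{eq:fine}
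  \E'\enorm{S(\hat e_j-\E'\hat e_j)}^2\lesssim
  \frac{\norm{e}_{H^1}^2}{\ell_j}\Bigl(\frac{h^4}{j^2}+\frac{h^4}{j}\Bigr)
  \lesssim\frac{2^j}{j}\,h^3\norm{e}_{H^1}^2 .
\end{equation}

\step{Assembly.} The conditional means telescope, so the conditional bias is
$q=e-P_{\ell_J}e$. For $w=Sq$ we have
$\enorm{w}^2\lesssim(q,w)=(q,w-P_{\ell_J}w)$. By~\eqref{eq:approx} this gives
$\enorm{w}\lesssim\ell_J^s\min\{1,\ell_J\eps^{-1/2}\}$. Take square roots
in~\eqref{eq:coarse} and~\eqref{eq:fine} and use~\eqref{eq:pilot} to obtain
\[
  \E\,\enorm{S(f-\hat f_\rej)}\lesssim
  \ell_J^s\min\{1,\ell_J\eps^{-1/2}\}+R_\ran
  +h^{s+1/2}\sum_{j=1}^J(2^j/j)^{1/2}.
\]
If $\Pe\le1$, then $J=0$ and the first term is at most
$h^{s+1}\eps^{-1/2}\lesssim R_\ran$. If $\Pe>1$, then $\ell_J\asymp h/K$, the sum
is $O((K/\log2K)^{1/2})$, and~\eqref{eq:balance} completes the proof.
\end{proof}

\subsection{Lower bounds for arbitrary methods}\label{sec:lower}

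Fix $\eta\in C_c^\infty(B(0,1))$ with $0\le\eta\le1$ and $\eta=1$ on
$B(0,1/2)$. We show that Proposition~\ref{prop:local} is sharp for rescaled
copies of $\eta$, and then apply Bakhvalov's argument.

\begin{proposition}[General lower bounds]\label{prop:lower}
We have $E_\ran\gtrsim R_\ran+R_\partial$ and
$E_\dett\gtrsim R_\dett+R_\partial$.
\end{proposition}

\begin{proof}
Fix a disc $B(x_0,4r_0)\subset\dom$ with $r_0\le1$. Inside $B(x_0,r_0)$ choose
$2\mtil$ disjoint discs $B(y_k,\ell)$ with $\ell\asymp h$. Put
$q_k=\eta((\cdot-y_k)/\ell)$ and $w_k=Sq_k$.

\step{Step 1: One bump.} We claim that $\enorm{w_k}\gtrsim\ell\,\Theta(\ell)$.

Suppose first that $\ell\le\eps$. Let $r=2\ell+r_0\eps$ and
$\Lambda=\log(r/\ell)\asymp\log(1+\eps/\ell)$. The function
$\phi=\log_+\bigl(r/\max\{\ell,|x-y_k|\}\bigr)$ lies in $H_0^1(\dom)$, with
$\norm{\nabla\phi}^2=2\pi\Lambda$ and $\norm{\phi}\lesssim\eps$.
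By~\eqref{eq:cont},
\[
  \ell^2\Lambda\lesssim(q_k,\phi)=a(w_k,\phi)
  \lesssim\enorm{w_k}\,(\eps\Lambda)^{1/2},
\]
which is the claim.

Suppose now that $\ell>\eps$. For a small constant $c_1>0$, the function
$\phi=c_1\ell\,\eta(2(\cdot-y_k)/\ell)$ satisfies $|\Lop\phi|\le1$. It is
supported where $q_k=1$, so $\Lop(\phi-w_k)\le0$. Testing with $(\phi-w_k)_+$
and using coercivity gives $w_k\ge\phi$. Hence
$\enorm{w_k}^2\gtrsim(q_k,w_k)\ge(q_k,\phi)\gtrsim\ell^3\ge\ell^2\Theta(\ell)^2$.

\step{Step 2: Random signs.} Take $g=0$ and
$f=c_2\ell^s\sum_k\varsigma_kq_k$, with independent uniform signs
$\varsigma_k$. For a small constant $c_2$ we have $f\in\cF$. Condition on the
seed and on the signs of the discs that the method visits. This fixes the
output $v$ and the set $U$ of unvisited discs, which has at least $\mtil$
elements. The signs in $U$ remain independent and uniform. By symmetry and the
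Khintchine--Kahane inequality, the conditional expected error is at least
\[
  c_2\ell^s\,\E\,\enorm{\textstyle\sum_{k\in U}\varsigma_kw_k}
  \gtrsim\ell^s\Bigl(\sum_{k\in U}\enorm{w_k}^2\Bigr)^{1/2}\gtrsim R_\ran .
\]

For the boundary term take $f=0$ and $g=c_3m^{-t}\sum_k\varsigma_kg_k$, where
the $g_k$ are $2m$ disjoint rescaled bumps in $\Sigma$ of height one and width
$\asymp1/m$. Interpolation between Sobolev norms of integer order shows that
$g\in\cG$ for small $c_3$. Since $\norm{g_k}_\eps^2\gtrsim m^{-1}+\eps$, the
same argument and Lemma~\ref{lem:bdry} give the lower bound $R_\partial$.

\step{Step 3: Deterministic methods.} Run the method on zero data, and let
$f=c_2\ell^s\sum_{k\in U}q_k$. The data $(\pm f,0)$ produce the same output, so
the error is at least $\enorm{Sf}$. Fix $\phi\in C_c^\infty(\dom)$ equal to one
on $B(x_0,r_0)$. Integration by parts gives
$h^s\lesssim(f,\phi)=a(Sf,\phi)\lesssim\norm{Sf}$. Finally,
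$E_\dett\ge E_\ran\gtrsim R_\partial$.
\end{proof}

\subsection{Lower bounds for independent points}\label{sec:streaks}

Until Proposition~\ref{prop:indep} we assume $K\ge K_0$, where $K_0>1$ is a
large constant, and we put $\ell=h/K$.

By (A2) and (A3) there is a flow box. This is a smooth diffeomorphism $\Phi$
from a neighbourhood of a square $[0,r_1]^2$, $r_1\le1$, onto an open subset of
$\dom$, with $\partial_{\xi_1}\Phi=\bb\circ\Phi$. Let
\[
  \lambda=r_1\min\{1,\ell^2/\eps\}.
\]
This is the distance over which a streak of width $\ell$ survives diffusion.
From~\eqref{eq:K} we get $\Pe\gtrsim K^3$, so $\ell/\eps\gtrsim K^2$. Also
$\ell\le1/K$. Hence $\ell\le\lambda$ once $K_0$ is large.

Fix a nonzero $\psi\in C_c^\infty(0,1)$ and define the \emph{streaks}
\[
  \psi_k(\Phi(\xi))=\psi(\xi_1/\lambda-k_1)\,\psi'(\xi_2/\ell-k_2),\qquad
  0\le k_1<\lfloor r_1/\lambda\rfloor,\quad 0\le k_2<\lfloor r_1/\ell\rfloor,
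\]
extended by zero. There are $M\asymp(\lambda\ell)^{-1}$ of them. They have
disjoint supports, $\norm{\psi_k}^2\asymp\lambda\ell$, and
$|\partial^\alpha\psi_k|\lesssim\ell^{-|\alpha|}$ for $|\alpha|\le s+2$. Since
$a(u,\psi_k)=(f,\psi_k)$, the next lemma says that a good approximation of $u$
reveals the streak coefficients of $f$.

\begin{lemma}[Streaks are visible in the solution]\label{lem:dual}
For every $w\in H^1(\dom)$,
\[
  \sum_ka(w,\psi_k)^2\lesssim\ell\,\enorm{w}^2 .
\]
\end{lemma}

\begin{proof}
Let $\phi=\sum_k\alpha_k\psi_k$ with $\sum_k\alpha_k^2=1$, so that
$\norm{\phi}^2\asymp\lambda\ell$. It suffices to prove
$|a(w,\phi)|\lesssim\lambda^{-1/2}\norm{\phi}\,\enorm{w}$. For the reaction term
this is clear. For the diffusion term it follows from
$\norm{\nabla\phi}\lesssim\ell^{-1}\norm{\phi}$ and
$\eps^{1/2}/\ell\le\lambda^{-1/2}$.

In the flow box, with Jacobian $\mathcal J$, the convective term is
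\[
  \int\partial_1w\,\phi\,\mathcal J\,d\xi
  =-\int w\,\phi\,\partial_1\mathcal J\,d\xi
  -\int w\,\mathcal J\,\partial_1\phi\,d\xi .
\]
The first integral on the right is $O(\norm{w}\norm{\phi})$, and the second is
$O(\lambda^{-1}\norm{w}\norm{\phi})$. We also have
$\partial_1\phi=\partial_2\Psi$, where
$\Psi=(\ell/\lambda)\sum_k\alpha_k\psi'(\xi_1/\lambda-k_1)\psi(\xi_2/\ell-k_2)$.
Integrating by parts in $\xi_2$ shows that the second integral is
$O(\ell\lambda^{-1}\norm{w}_{H^1}\norm{\phi})$ as well. The better of the two
bounds is at most a constant times
\[
  \lambda^{-1}\min\{1,\ell\eps^{-1/2}\}\,\norm{\phi}\,\enorm{w}
  \asymp\lambda^{-1/2}\norm{\phi}\,\enorm{w}.\qedhere
\]
\end{proof}

Next we show that, on an independent sample, a streak can be imitated by a
function that is smooth at the much larger scale $h$. For a small constant
$\tau\in(0,1]$ put
\[
  \rho=\tau h,\qquad \delta=\frac{\ell}{\rho}=\frac1{\tau K},\qquad
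  N=\frac{\lambda\ell}{\rho^2},\qquad
  [w]^2=\sum_{|\alpha|\le s+2}
  \norm{\partial^\alpha(w(\rho\,\cdot))}_{L^2(\R^2)}^2 .
\]
Up to a constant, $N$ is the expected number of uniform points on a streak. The
streak itself has $[\psi_k]^2\asymp N\delta^{-2s-4}$. Its imitation is far
smaller in this norm.

\begin{lemma}[Masking]\label{lem:mask}
Consider either of the following cases.
\begin{itemize}
\item[(a)] The points of $X$ are independent and uniform, and
$\Gamma=\log(2+N)$.
\item[(b)] The points of $X$ are independent with arbitrary laws,
$\theta\in(0,1)$, and $\Gamma=\delta^{-\theta}$.
\end{itemize}
If $\tau$ is small enough and then $K_0$ is large enough, there are
deterministic smooth functions $\sigma_k$ with these properties.
\begin{enumerate}
\item $\supp\sigma_k\subset\supp\psi_k$, and
$|\partial^\alpha\sigma_k|\lesssim\ell^{-|\alpha|}$ for $|\alpha|\le s+2$.
\item $(\sigma_k,\psi_k)\ge\frac12\norm{\psi_k}^2$ for at least $M/2$ indices
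$k$.
\item For each $k$, with probability at least $3/4$, there is
$w_k\in H^{s+2}(\R^2)$ such that $w_k=\sigma_k$ on $X$ and
$[w_k]^2\lesssim N\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constants $A,A_0,A_1$ below do not depend on $\tau$.

\step{Setup.} For $0<|z|<1$ let $q_z(\zeta)=1-\zeta\cdot z/|z|^2$. Then
$q_z(0)=1$ and $q_z(z)=0$. The norm
$|q|_*=\sum_{|\alpha|\le s+2}\sup_{B(0,1)}|\partial^\alpha q|/\alpha!$ is
submultiplicative, and $|q_z|_*\le4/|z|$. We use the cutoff
$\eta_0=\eta(4\,\cdot)$, which is supported in $B(0,1/4)$ and equals one on
$B(0,1/8)$. Finally, suppose that each member $U_i$ of a finite family of
functions has support meeting at most $o_i$ of the supports, its own included.
Since the inner product of $[\,\cdot\,]$ is local,
\begin{equation}\label{eq:overlap}
  \Bigl[\sum_iU_i\Bigr]^2\le\sum_io_i\,[U_i]^2 .
\end{equation}

\step{Step 1: Lagrange functions in case (a).} Take $\sigma_k=\psi_k$, so that
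only (3) needs proof. Fix $i$ and use the variable $\zeta=(x-x_i)/\rho$. Let
$z_1,\dots,z_n$ be the other sample points with $|\zeta|<1$, in order of
increasing modulus. The function $\eta_0\prod_jq_{z_j}$ equals one at $x_i$ and
zero at every other sample point.

If $n\ge2$, there is a second choice. Replace $q_{z_1}q_{z_2}$ by the affine
function that equals one at $0$ and zero at $z_1$ and $z_2$. If $\vartheta$ is
the angle between $z_1$ and $z_2$, its gradient has length
\[
  \frac{|z_1-z_2|}{|z_1||z_2||\sin\vartheta|}\le\frac2{|z_1||\sin\vartheta|}.
\]
Let $U_i$ be the choice of smaller norm. We have $n+1\le2^n$ and
$\min\{|z_2|^{-2},|\sin\vartheta|^{-2}\}\le|z_2|^{-4/3}|\sin\vartheta|^{-2/3}$.
Hence $(n+1)[U_i]^2\lesssim\Gamma_i$, where, with $A=32$,
\[
  \Gamma_i=\begin{cases}
  1,&n=0,\\
  |z_1|^{-2},&n=1,\\
  |z_1|^{-2}|z_2|^{-4/3}|\sin\vartheta|^{-2/3}\prod_{j\ge3}A|z_j|^{-2},&n\ge2.
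  \end{cases}
\]
The function $w_k=\sum_i\psi_k(x_i)U_i$ agrees with $\psi_k$ on $X$.
By~\eqref{eq:overlap},
\begin{equation}\label{eq:wk}
  [w_k]^2\lesssim\sum_{i:\ x_i\in\supp\psi_k}\Gamma_i .
\end{equation}

\step{Step 2: Their expected cost.} Given $x_i$, the other points are
independent, each with density at most $\mu/\mtil$ in the variable $\zeta$,
where $\mu=\tau^2/|\dom|$. For $n\ge2$ we sum over the labels of the two nearest
points and integrate first over the remaining ones. Each of these contributes a
factor at most $1+(\mu/\mtil)\,2\pi A\log(1/|z_2|)$. The product of the factors
is at most $|z_2|^{-2\pi A\mu}$, which is at most $|z_2|^{-1/3}$ if $\tau$ is
small. Now
\[
  \int_{|z_2|<1}|z_2|^{-5/3}|\sin\vartheta|^{-2/3}\,dz_2<\infty .
\]
Let $\mathcal S_i$ be the event that no other point lies within distance
$r\rho$ of $x_i$, where $0<r\le1/2$. Adding the cases $n=0$ and $n=1$, we obtain
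\[
  \E\bigl[\Gamma_i\one_{\mathcal S_i}\mid x_i\bigr]
  \lesssim1+\int_{r\le|z_1|<1}|z_1|^{-2}dz_1\lesssim\log(1/r),
  \qquad \mathbb P(\mathcal S_i^c\mid x_i)\lesssim r^2 .
\]
The expected number of points in $\supp\psi_k$ is $O(N)$. Choose
$r=c_4(2+N)^{-1/2}$ with $c_4$ small. Then, with probability at least $7/8$, the
event $\mathcal S_i$ holds for all these points. By Markov's inequality, with
probability at least $7/8$ the sum of $\Gamma_i\one_{\mathcal S_i}$ over them is
$O(N\log(2+N))$. In view of~\eqref{eq:wk}, case (a) is proved.

\step{Step 3: Removing crowded regions in case (b).} Let $\nu=\sum_i\mu_i$, a
measure of total mass $h^{-2}$. Take $0\le\chi\in C_c^\infty(-1,1)$ with
$\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$, and cut each streak into the pieces
$\psi_{k,j}=\chi(\xi_1/\ell-j)\,\psi_k$. A streak has $O(\lambda/\ell)$ nonzero
pieces. Each is supported in a disc $B(y_{k,j},A_0\ell)$ centred in its support,
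where $A_0\ge1$. For fixed $k$ these discs have bounded overlap. Call a piece
\emph{light} if
\begin{equation}\label{eq:light}
  \nu\bigl(B(y_{k,j},r)\bigr)\le A_1r^2/h^2\qquad\text{for all }r\ge A_0\ell .
\end{equation}
Let $\sigma_k$ be the sum of the light pieces of $\psi_k$. Property (1) is
clear.

Every other piece is supported in a disc that violates~\eqref{eq:light}. By the
Vitali covering lemma, the union of these discs has area at most $9\pi/A_1$. The
numbers $(\psi_k-\sigma_k,\psi_k)$ are nonnegative, and their sum is therefore
$O(1/A_1)$. Since $\norm{\psi_k}^2\asymp1/M$, property (2) holds when $A_1$ is a
large enough constant.

\step{Step 4: Imitating one light piece.} Write $\sigma$ for a light piece, and
use the variable $\zeta=(x-y_{k,j})/\rho$. Then $\sigma$ is supported in
$B(0,\delta')$ with $\delta'=A_0\delta$. We take $K_0$ so large that
$\delta'\le1/16$. Among the sample points $z$ with $|z|<1$, counted with
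multiplicity, call $z$ \emph{near} if $|z|<2\delta'$ and \emph{far} otherwise.
Let $n'$ and $n''$ be their numbers. We construct a function $U$, supported in
$B(0,1/4)$, such that $U=\sigma$ on $X$ and, for a constant $A$,
\begin{equation}\label{eq:piece}
  [U]^2\lesssim\delta^2\prod_{z\text{ near or far}}A\max\{|z|,\delta'\}^{-2}.
\end{equation}
If $B(0,\delta')$ contains no sample point, take $U=0$. Otherwise, if
$n'\ge s+2$, take $U=\sigma$. Then
$[U]^2\lesssim(\delta')^{2-2(s+2)}\le(\delta')^{2-2n'}$, which
implies~\eqref{eq:piece}.

In the remaining case $1\le n'\le s+1$. Put $p=\prod_{z\text{ far}}q_z$. On
$B(0,\delta')$ each factor is at least $1/2$ and has gradient at most
$1/(2\delta')$. Hence $v=\sigma/p$, extended by zero, satisfies
$|\partial^\alpha v|\le C^{n''+1}(\delta')^{-|\alpha|}$ for $|\alpha|\le s+2$.
Let $z_0,\dots,z_{n'-1}$ be the near points, and let $\Pi$ be the Kergin
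interpolant of $v$ at them~\cite{micchelli}:
\[
  \Pi(\zeta)=v(z_0)+\sum_{i=1}^{n'-1}\int_{\Delta_i}
  D^iv\Bigl(z_0+\sum_{l=1}^it_l(z_l-z_0)\Bigr)
  (\zeta-z_0,\dots,\zeta-z_{i-1})\,dt_1\cdots dt_i .
\]
Here $\Delta_i$ is the standard simplex in $\R^i$. The polynomial $\Pi$ agrees
with $v$ at every $z_l$, whatever the configuration of the points. The formula
shows that $|\Pi|_*\lesssim C^{n''}(\delta')^{-(n'-1)}$. Take $U=\eta_0\,p\,\Pi$.
It equals $pv=\sigma$ at the near points. At all other sample points both $U$
and $\sigma$ vanish. The bound~\eqref{eq:piece} follows by submultiplicativity.

\step{Step 5: The expected cost in case (b).} Let $w_k$ be the sum of the
functions $U$ over the light pieces of $\psi_k$. Then $w_k=\sigma_k$ on $X$. If
a nonzero $U'$ in this sum overlaps a given $U$, the small disc of $U'$ contains
a sample point that is near or far for $U$. So $U$ overlaps at most
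$C(n'+n'')\le C2^{n'+n''}$ nonzero terms. We absorb this factor
in~\eqref{eq:piece} by doubling $A$.

By independence, the expectation of the product in~\eqref{eq:piece} is at most
\[
  \prod_{i=1}^{\mtil}\Bigl(1+A\int_{|\zeta|<1}
  \max\{|\zeta|,\delta'\}^{-2}\,d\mu_i\Bigr)
  \le\exp\Bigl(A\int_{|\zeta|<1}\max\{|\zeta|,\delta'\}^{-2}\,d\nu\Bigr).
\]
By~\eqref{eq:light}, $\nu\{|\zeta|<r\}\le A_1\tau^2r^2$ for $r\ge\delta'$. The
last integral is thus at most $A_1\tau^2(1+2\log(1/\delta'))$. If
$2AA_1\tau^2\le\theta$, the exponential is $O(\delta^{-\theta})$.
Now~\eqref{eq:overlap} gives
\[
  \E[w_k]^2\lesssim(\lambda/\ell)\,\delta^{2-\theta}=N\delta^{-\theta},
\]
and Markov's inequality proves (3).
\end{proof}

We combine the two lemmas by means of a Gaussian source, made of random streaks
and a background that varies at the scale $\rho$.

\begin{proposition}[Independent points]\label{prop:indep}
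For all $\eps\in(0,1]$ and all budgets, $E_\rej\gtrsim R_\rej$. For each
$\theta\in(0,1)$, $E_\ind\gtrsim R_\ran K^{(1-\theta)/2}$.
\end{proposition}

\begin{proof}
For $K\le K_0$ both claims follow from Proposition~\ref{prop:lower}. Let
$K>K_0$, fix a method of the relevant class, and apply Lemma~\ref{lem:mask}.
By~\eqref{eq:balance} we have $N\lesssim K^{2s}$. Hence
\begin{equation}\label{eq:Gamma}
  \Gamma\lesssim\log2K\ \text{ in case (a)},\qquad
  \Gamma\lesssim K^\theta\ \text{ in case (b)}.
\end{equation}
In both cases $\delta^2\Gamma$ is as small as we wish if $K_0$ is large.

\step{Step 1: The random source.} Give
$\mathcal H=\R^M\times H^{s+2}(\R^2)$ the squared norm $|\bm\alpha|^2+[w]^2$, and
define $T:\mathcal H\to H^s(\dom)$ by
\[
  T(\bm\alpha,w)=\ell^s\sum_k\alpha_k\sigma_k+\rho^sw|_\dom .
\]
The Hilbert--Schmidt norm of $T$ is $O(1)$. For the first summand this follows
from $\ell^{2s}\sum_k\norm{\sigma_k}_{H^s}^2\lesssim M\lambda\ell\lesssim1$. For
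the second, Sobolev's embedding shows that for $|\alpha|\le s$ the functional
$w\mapsto\rho^s\partial^\alpha w(x)$ has norm $O(1)$ with respect to
$[\,\cdot\,]$; we integrate its squared norm over $x\in\dom$.

Let $(\bm h_i)$ be an orthonormal basis of $\mathcal H$. Let $G_i$ be
independent standard normal variables, independent of $X$ and of the seed. Then
$F=\sum_iG_i\,T\bm h_i$ is a Gaussian element of $H^s(\dom)$ with
$\E\norm{F}_{H^s}^2\lesssim1$. Choose a constant $C_1$ such that
$\mathbb P(\norm{F}_{H^s}>C_1)\le1/48$.

\step{Step 2: Conditional variances.} Let $V_k$ be the variance of $(F,\psi_k)$
given $X$ and $F|_X$. For a bounded linear functional $\Lambda$ on $H^s(\dom)$,
identify $\Lambda(F)$ with $T^*\Lambda\in\mathcal H$; this identification is
isometric. Gaussian conditioning is orthogonal projection, so
\[
  V_k=\sup\bigl\{(T\bm h,\psi_k)^2/\norm{\bm h}_{\mathcal H}^2:\
  \bm h\ne0,\ T\bm h=0\text{ on }X\bigr\}.
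\]
Suppose that $k$ satisfies property (2) of Lemma~\ref{lem:mask} and that the
event in (3) occurs. Let $\bm h$ consist of the $k$th unit vector and the
function $-\delta^sw_k$. Then $T\bm h=\ell^s(\sigma_k-w_k)$ vanishes on $X$, and
$\norm{\bm h}_{\mathcal H}^2\lesssim1+\delta^{2s}N\Gamma$.

In the flow box, $\psi_k$ is the $\xi_2$-derivative of a compactly supported
function of $L^2$ norm $O(\ell(\lambda\ell)^{1/2})$. In two dimensions
$\norm{w_k}_{H^1(\R^2)}\le[w_k]$, because $\rho\le1$. Therefore
\[
  |(w_k,\psi_k)|\lesssim\ell\,(\lambda\ell)^{1/2}(N\Gamma)^{1/2}
  =\lambda\ell\,\delta\,\Gamma^{1/2}.
\]
For large $K_0$ the left side is at most $\frac14\norm{\psi_k}^2$. It follows
that $(T\bm h,\psi_k)\gtrsim\ell^s\lambda\ell$, and so
\begin{equation}\label{eq:Vk}
  V_k\gtrsim\frac{\ell^{2s}(\lambda\ell)^2}{1+\delta^{2s}N\Gamma}.
\end{equation}
Among the indices satisfying (2), the expected fraction for which (3) fails is
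at most $1/4$. Thus, with probability at least $1/2$, \eqref{eq:Vk} holds for at
least $M/4$ indices. On this event, which depends only on $X$,
\begin{equation}\label{eq:sumV}
  \sum_kV_k\gtrsim\ell R^2,\qquad\text{where}\quad
  R^2:=\min\Bigl\{\ell^{2s}\lambda,\ \frac{h^{2s+2}}{\ell\,\Gamma}\Bigr\}.
\end{equation}

\step{Assembly.} Run the method on $f=F/C_1$ and $g=0$, and call its output $v$.
(On inputs for which the method is undefined, let $v=0$.) Put
\[
  Y_k=(F,\psi_k)-C_1a(v,\psi_k)=C_1a(u-v,\psi_k),\qquad Y=\sum_kY_k^2 .
\]
Given $X$, the seed and $F|_X$, each $Y_k$ is Gaussian with variance $V_k$. The
conditional mean of $Y$ is therefore at least $\sum_kV_k$. A Gaussian variable
with any mean has fourth moment at most three times its squared second moment.
By Minkowski's inequality, the conditional second moment of $Y$ is at most three
times its squared conditional mean. The Paley--Zygmund inequality then gives
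$Y\ge\frac12\sum_kV_k$ with conditional probability at least $1/12$.

By~\eqref{eq:sumV} and Lemma~\ref{lem:dual}, $\enorm{u-v}\gtrsim R$ with
probability at least $1/24$. With probability at least $1/48$ we have in
addition $f\in\cF$. Since $F$ is independent of the randomness of the method,
Fubini's theorem provides a fixed $f\in\cF$ with $\E\,\enorm{u-v}\gtrsim R$.
Finally, \eqref{eq:balance} and~\eqref{eq:Gamma} give $R\gtrsim R_\rej$ in case
(a), and $R^2\gtrsim h^{2s+1}K^{1-\theta}\asymp R_\ran^2K^{1-\theta}$ in case
(b).
\end{proof}

\subsection{Main result}\label{sec:main}

We can now state the minimal errors together with the a priori bound that
attains them.

\begin{theorem}[\textbf{Optimal collocation, uniformly in $\eps$}]
\label{thm:main}
Let $\dom\subset\R^2$ be a bounded domain whose boundary is a $C^2$ Jordan
curve, and assume \textup{(A1)--(A3)}. Let $s\ge2$ be an integer and let
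$t>1/2$. For all $\eps\in(0,1]$ and $\mtil,m\ge1$, with the
rates~\eqref{eq:rates},
\begin{equation}\label{eq:main}
  E_\dett\asymp R_\dett+R_\partial,\qquad
  E_\ran\asymp R_\ran+R_\partial,\qquad
  E_\rej\asymp R_\rej+R_\partial .
\end{equation}
For each $\theta\in(0,1)$,
\begin{equation}\label{eq:mainind}
  R_\ran K^{(1-\theta)/2}+R_\partial\lesssim E_\ind\lesssim R_\rej+R_\partial .
\end{equation}
Moreover, let $\star\in\{\dett,\ran,\rej\}$ and $(f,g)\in\cF\times\cG$. There is
a random variable $\mathcal E_\star\ge0$ with
$\E\,\mathcal E_\star\lesssim R_\star+R_\partial$ such that
\begin{equation}\label{eq:apriori}
  \enorm{u-v}\le C\,\hat L_\star(v)^{1/2}+\mathcal E_\star
  \qquad\text{simultaneously for all }v\in H^2(\dom).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal E_\star=\enorm{u-\hat u_\star}$. By Lemma~\ref{lem:bdry},
$\mathcal E_\star\lesssim\enorm{S(f-\hat f_\star)}+\norm{g-\hat g}_\eps$.
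Proposition~\ref{prop:upper} and~\eqref{eq:ghat} bound its expectation. The
methods that return $\hat u_\star$ therefore give the upper bounds
in~\eqref{eq:main} and~\eqref{eq:mainind}. The function $v-\hat u_\star$
solves~\eqref{eq:cdr} with data $(\Lop v-\hat f_\star,\,v-\hat g)$. Hence
$\enorm{v-\hat u_\star}\lesssim\hat L_\star(v)^{1/2}$, which
proves~\eqref{eq:apriori}. The lower bounds follow from
Propositions~\ref{prop:lower} and~\ref{prop:indep} and from
$E_\ran\le E_\ind\le E_\rej$.
\end{proof}

\begin{corollary}[\textbf{The P\'eclet threshold}]\label{cor:threshold}
Under the hypotheses of Theorem~\ref{thm:main}, let $\mtil\to\infty$, and let
$\eps\in(0,1]$ and $m$ vary with $\mtil$ so that $R_\partial\lesssim R_\ran$.
The following are equivalent:
\begin{enumerate}
\item the mesh P\'eclet number $\Pe=(\eps\sqrt{\mtil})^{-1}$ is bounded;
\item $E_\rej/E_\ran$ is bounded;
\item $E_\ind/E_\ran$ is bounded.
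\end{enumerate}
\end{corollary}

\begin{proof}
Since $h\to0$, the number $K$ is bounded if and only if $\Pe$ is. By the theorem
with $\theta=1/2$,
$K^{1/4}\lesssim E_\ind/E_\ran\le E_\rej/E_\ran\lesssim K^{1/2}$.
\end{proof}

\begin{remark}[Why the source is reconstructed first]
The losses of~\cite{bdps,singh1,singh2} vanish whenever the residuals vanish at
the collocation points. Suppose that such a loss satisfies
$\enorm{u-v}\lesssim\mathrm{loss}(v)^{1/2}+(1+\norm{\Lop v}_{H^s})R$ for zero
data and all $v$ with zero trace. Take $v=Sf$, with $f$ the sum of unvisited
bumps from Step~3 of Proposition~\ref{prop:lower}. This forces $R\gtrsim h^s$
for every point set. A bound of that form therefore cannot show the gain from
randomisation.
\end{remark}

\begin{remark}[The gap does not come from boundary layers]
The proof of Lemma~\ref{lem:dual} uses $w$ only in the flow box. For $K>K_0$,
the lower bounds of Proposition~\ref{prop:indep} thus hold for the energy error
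on a fixed compact subset of $\dom$. If also $\eps\le(h/K)^2$, they hold for the
$L^2$ error there. Indeed, then $\lambda=r_1$, and the diffusion term in
Lemma~\ref{lem:dual} is bounded by
$\eps\norm{w}\norm{\Delta\phi}\lesssim\norm{w}\norm{\phi}$.
\end{remark}

\section{The Three Regimes}\label{sec:regimes}

Let $\mtil\ge2$. The two entries of the minimum~\eqref{eq:K} are comparable when
$\eps$ is of order
\[
  \eps_*=(\mtil^{s+1}\log\mtil)^{-2/(2s+1)} .
\]
Below this value the critical streaks cross the flow box without being
dissipated. Table~\ref{tab:rates} writes out the interior rates of
Theorem~\ref{thm:main}.

\begin{table}[ht]
\centering
\caption{Order of the interior contribution to the minimal energy error. The
deterministic order is $h^s$ in every row.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Regime & All randomised methods & Rejection sampling\\
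\midrule
$h\le\eps\le1$
 & $h^{s+1}\eps^{-1/2}\log^{1/2}(1+\eps/h)$ & the same\\
$\eps_*\le\eps\le h$ & $h^{s+1/2}$
 & $h^{s+1/2}\,\Pe^{\frac1{4s+6}}\,(\log(2+\Pe))^{-\frac{s+1}{2s+3}}$\\
$\eps\le\eps_*$ & $h^{s+1/2}$
 & $(\mtil^{s+1}\log\mtil)^{-\frac s{2s+1}}$\\
\bottomrule
\end{tabular}
\end{table}

For example, let $s=2$ and $\eps\le\eps_*$. Deterministic points give
$\mtil^{-1}$, rejection sampling gives $\mtil^{-6/5}(\log\mtil)^{-2/5}$, and
random clusters give $\mtil^{-5/4}$. No independent design has an exponent
larger than $6/5$.

In the first regime, rejection sampling has an interior $H^1$ remainder of order
at most $\eps^{-1}\mtil^{-(s+1)/2}\log^{1/2}(1+\eps\sqrt{\mtil})$. For $H^s$
sources, then, neither the cut-cell floor nor the Monte Carlo rate
$\mtil^{-1/2}$ of~\cite{singh1,singh2} is a limit on recovery.

The disk benchmark of~\cite{singh2} has a constant unit convection field and
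$c=1$, so it satisfies (A1)--(A3). There $\mtil=1600$ and $\eps\ge2^{-6}$, which
gives $\Pe\le1.6$. It lies in the range where rejection sampling is of optimal
order. Its manufactured source depends on $\eps$, so our bounds apply to it only
after scaling by the norms of the data. The ratio $R_\rej/R_\ran$ grows slowly,
and we make no claim about its size at practical budgets.

\section{Concluding Remarks}\label{sec:conclusion}

Under (A1)--(A3) and for Sobolev data, we have found the order of the smallest
energy error for~\eqref{eq:cdr}, uniformly in $\eps$, both for arbitrary
randomised methods and for rejection sampling. Adapting the points to the
observed values does not improve the worst-case order, since the clustered
design is non-adaptive. At large mesh P\'eclet numbers, dependence between the
points does improve it.

\subsection*{Future Work}
The two sides of~\eqref{eq:mainind} differ by an arbitrarily small power of $K$.
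We have not determined whether a non-uniform independent design can gain a
factor, such as a logarithm, that grows more slowly than every power of $K$.
Stagnation points, higher dimensions and other Besov classes are also left
open. Finally, it would be useful to bound the size of a network that brings
the losses of Definition~\ref{def:loss} down to the level of the remainder,
uniformly in $\eps$.

\end{document}
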